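\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Exact Recovery for\\ Normalized Corrected GNN Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exact-recovery theorem of Chen, Li, Qin and Hou for
\emph{normalized corrected GNN propagation} in the binary Contextual Stochastic
Block Model. The original argument expands the degree normalization to
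logarithmic order and counts decorated walks in high moments. We instead compare
the propagation operator with that of the graph with one vertex deleted. The
normalization then needs only the mean value theorem, and the central entrywise
estimate follows from a scalar recursion. The only probabilistic inputs are
Bernstein's inequality and the Gaussian tail bound. The proof also gives a
stronger theorem: it allows \(np\) of order \(\log n\) rather than \(\log^Bn\)
with \(B>4\), it applies at every depth, and its graph-signal condition does not
depend on the depth.
\end{abstract}

\section{Introduction}

A deep graph convolutional network multiplies its node features many times by
the normalized adjacency matrix \(D^{-1/2}AD^{-1/2}\) \citep{KW17}. High powers
of this matrix are dominated by the eigenvector \(D^{1/2}\one\), which records
only the degrees. This is the spectral mechanism behind oversmoothing
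\citep{LHW18,OS20}. Removing that eigenvector gives the corrected operator
\begin{equation}\label{eq:operator}
\widehat A=D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\one\one^\top D^{1/2}}{\one^\top D\one},
\end{equation}
and one can ask whether, after \(k\) applications of \(\widehat A\), a linear
classifier labels every node correctly.

In the Contextual Stochastic Block Model (CSBM), \citet{WBF24} answered this
question for an unnormalized version of \eqref{eq:operator} and left the
normalized case open. The main theorem of \citet{CLQH26} treats \(\widehat A\)
itself, for \(k=O(\log n)\) and \(np\ge C\log^Bn\) with \(B>4\). Both papers
split the operator into a rank-one signal and a residual \(R\). The hard step is
to bound every coordinate of \(R^ay\), where \(y\) is the label vector, and both
papers do so by the moment method. For \(\widehat A\) this is laborious, because
the entries of \(R\) are dependent nonlinear functions of the edges.

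This paper obtains the bound by a leave-one-out argument. Deleting a vertex
\(u\) gives a residual that is independent of the edges at \(u\), whatever the
form of its entries. The deletion changes each remaining degree by at most one,
so the two residuals are easy to compare. Our contributions are the following.
\begin{itemize}
\item \textbf{A short proof of binary exact recovery.} We prove the theorem of
\citet{CLQH26} from four short lemmas, three of them deterministic. No series
expansion, high moment, walk count or eigenvector perturbation bound is used.
\item \textbf{Weaker hypotheses.} The proof needs no bound on the depth and
works for \(np\ge C\log n\). This includes the regime \(np\ge C\log^3n\), which
\citet{CLQH26} leave open.
\item \textbf{A sharper feature condition.} A separate short argument removes a
factor \((\log n)^{k/2}\) from the depth-dependent part of the feature
condition, which then matches the unnormalized one.
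\end{itemize}

\section{Related Work}

\noindent\textbf{Entrywise bounds for matrix powers.}
Coordinates of a power of a centered random matrix applied to a fixed vector
appear in the eigenvector analyses of \citet{EKYY13} and \citet{EBW18}. There
they are bounded through high moments, for graphs of at least polylogarithmic
degree. \citet{MZ22} bound similar quantities by sorting monomials into classes
and partitioning the indices at random. These arguments expand the power into
monomials and rely on independence of the entries, which the normalized residual
lacks.

\medskip\noindent\textbf{Leave-one-out analysis.}
Following an iteration together with \(n\) auxiliary iterations, each
independent of one row of the noise, is the method of \citet{ZB18}. We borrow
from them the one-step comparison in Lemma~\ref{lem:powers}, and the use of a
union bound for polynomially many steps followed by a deterministic estimate.
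\citet{AFWZ20} apply leave-one-out arguments to adjacency eigenvectors of the
stochastic block model, and \citet{DLS21} extend them to the normalized
Laplacian. Such eigenvector bounds describe the limit \(k\to\infty\), whereas the
theorem considered here also concerns small \(k\). We use the method of these
papers but none of their results.

\medskip\noindent\textbf{CSBM theory and the closest prior work.}
\citet{BFJ21} studied linear separability after graph convolution in the CSBM of
\citet{DSMM18}, and the projection onto one feature dimension goes back to their
work. The closest papers to this one are \citet{WBF24} and \citet{CLQH26}. From
them we keep the signal-plus-residual decomposition and the choice of
\(\|R^ay\|_\infty\) as the quantity to control. We replace the proof of that
bound and the passage from it to separability. To our knowledge, the argument of
\citet{CLQH26} is the only earlier one for the normalized theorem.

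\section{Preliminaries}

We write \([n]=\{1,\dots,n\}\), \(\one\) for the all-ones vector, and
\(e_1,\dots,e_n\) for the standard basis. The symbol \(\|\cdot\|\) is the
Euclidean norm on vectors and the operator norm on matrices, and
\(\|x\|_\infty=\max_i|x_i|\). Logarithms are natural.

A graph \(G\) on \([n]\) has adjacency matrix \(A\), degrees \(d_i\), degree
matrix \(D\), and average degree \(d=\frac1n\sum_id_i\). The entries of
\eqref{eq:operator} are
\[
\widehat A_{ij}=\frac{A_{ij}}{\sqrt{d_id_j}}-\frac{\sqrt{d_id_j}}{\sum_\ell d_\ell},
\]
where a fraction with zero denominator is read as zero. We write \(G-u\) for the
graph obtained by deleting the vertex \(u\), and \(\widehat A(G-u)\) for the
matrix given by the same formula for that graph, indexed by
\([n]\setminus\{u\}\).

\section{Main Results}

We first fix the model and recall the theorem to be proved.

\begin{definition}\label{def:csbm}
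Let \(n\) be even, and let \(y\in\{\pm1\}^n\) have \(n/2\) entries of each sign.
A sample from \(\mathcal{CSBM}(n,m,p,q,\mu,\nu,\sigma)\) consists of a graph
\(G\) on \([n]\) and an independent matrix \(X\in\mathbb R^{n\times m}\).
\begin{enumerate}
\item \textbf{Graph.} Distinct vertices \(i,j\) are joined with probability
\(p\) if \(y_i=y_j\) and with probability \(q\) otherwise, independently over
pairs.
\item \textbf{Features.} The rows of \(X\) are independent. Row \(i\) has law
\(\mathcal N(\mu,\sigma^2I_m)\) if \(y_i=1\) and \(\mathcal N(\nu,\sigma^2I_m)\)
if \(y_i=-1\).
\end{enumerate}
\end{definition}

As in \citet{CLQH26}, we assume throughout that \(p>q>0\) and \(\mu+\nu=0\). The
graph signal and the scale of the graph noise are
\[
\gamma:=\frac{p-q}{p+q},\qquad \eps:=\sqrt{\frac{\log n}{np}} .
\]

\begin{theorem}[Exact Recovery at Logarithmic Depth; \citealp{CLQH26}, Theorem 4.3]
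\label{thm:old}
For each \(B>4\) there are constants \(C_d,C_0,C_\gamma,C_*,C_{\rm snr}>0\) with
the following property. If \(np\ge C_d\log^Bn\), \(1\le k\le C_0\log n\),
\(\gamma\ge C_\gamma k\eps\), and
\begin{equation}\label{eq:snr}
\frac{\|\mu-\nu\|}{\sigma}\ge C_{\rm snr}\sqrt{\log n}\,
\max\left\{\frac1{\sqrt n},\ \Big(\frac{C_*\eps}{\gamma}\Big)^{k}\right\},
\end{equation}
then the rows of \(\widehat A^kX\) are linearly separable according to \(y\)
with probability at least \(1-n^{-\Omega(1)}\).
\end{theorem}

We prove it in the following stronger form.

\begin{theorem}[Exact Recovery at Every Depth]\label{thm:main}
There are absolute constants \(C_\gamma,C_*,C_{\rm snr}>0\) with the following
property. Suppose \(\gamma\ge C_\gamma\eps\), and let \(k\ge1\) be any integer
for which \eqref{eq:snr} holds. Put \(w=2(\mu-\nu)/\|\mu-\nu\|^2\). Then, with
probability at least \(1-3/n\),
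\[
\operatorname{sign}\big((\widehat A^kXw)_u\big)=y_u\qquad\text{for every }u\in[n].
\]
\end{theorem}

\begin{remark}
Since \(k\ge1\), Theorem~\ref{thm:main} implies Theorem~\ref{thm:old} for every
choice of \(B\), \(C_d\) and \(C_0\). The original statement also records that
\(k\eps/\gamma\) is at most a constant, which restates its hypothesis on
\(\gamma\). In Theorem~\ref{thm:main} the only condition on the graph is
\(\gamma^2np\ge C_\gamma^2\log n\), so \(np\) may be of order \(\log n\) when
\(\gamma\) is constant.
\end{remark}

\paragraph{Proof roadmap and key technical estimate.}
Write
\begin{equation}\label{eq:split}
\widehat A=\frac{\gamma}{n}\,yy^\top+R .
\end{equation}
The key estimate is that, for some \(\theta=O(\eps)\), with high probability
\[
\|R^ay\|_\infty\le\theta^a\qquad\text{for all }a\ge0. \tag{Key}
\]
To prove it, run the same iteration on \(G-u\), and let \(z^{(u)}_a\) be the
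\(a\)-th iterate, with a zero in coordinate \(u\). Set
\(\delta_a=\max_u\|R^ay-z_a^{(u)}\|\). Because of the zero coordinate, this
Euclidean distance bounds the sup norms:
\(\|R^ay\|_\infty\le\delta_a\) and \(\|z_a^{(u)}\|_\infty\le2\delta_a\).
In turn, the new discrepancy created in one step is
\(O(\eps)\|z^{(u)}_a\|_\infty\). In coordinate \(u\) this comes from Bernstein's
inequality (Lemma~\ref{lem:conc}), and in the other coordinates from the mean
value theorem (Lemma~\ref{lem:delete}). Since also \(\|R\|=O(\eps)\), we get
\(\delta_{a+1}\le\theta\delta_a\), which proves (Key)
(Lemma~\ref{lem:powers}). An induction on the depth then shows that a positive
multiple of \(\widehat A^k\) maps \(y\) to within \(1/2\) of \(y\) in every
coordinate and has short rows (Lemma~\ref{lem:depth}). The first property
preserves the labels, and the second suppresses the feature noise.

\medskip
One further standard fact, the sharp bound on \(\|A-\E A\|\), improves
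\eqref{eq:snr} to the condition that \citet{WBF24} obtain for the unnormalized
operator.

\begin{theorem}[Sharper Feature Condition]\label{thm:sharp}
There are absolute constants \(C_*',C_{\rm snr}'>0\) such that
Theorem~\ref{thm:main} remains true, with probability at least \(1-4/n\), when
\eqref{eq:snr} is replaced by
\[
\frac{\|\mu-\nu\|}{\sigma}\ge C'_{\rm snr}\sqrt{\log n}\,
\max\left\{\frac1{\sqrt n},\ \Big(\frac{C'_*}{\gamma\sqrt{np}}\Big)^{k}\right\}.
\]
\end{theorem}

Complete proofs are in Appendices~\ref{app:lemmas} and~\ref{app:proofs}. The
proof of Theorem~\ref{thm:main} does not use Theorem~\ref{thm:sharp}.

\section{Discussion and Limitations}

The proof is shorter than the original for two reasons. First, the moment
calculation of \citet{CLQH26} requires a polynomial in the edge variables. The
degree factors must therefore be clipped and expanded, the resulting terms
counted, and the remainders bounded, which occupies their Lemmas B.5--B.9.
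Vertex deletion needs only a bound on first derivatives. Second, their
Lemma B.10 expands \(\widehat A^k\) into \(2^k\) words and rescales by a factor
fixed in advance, so errors accumulate and \(\gamma\ge C_\gamma k\eps\) is
needed. We rescale at each layer by the growth of the signal at that layer, and
the error stays bounded.

Up to its constant, the condition \(\gamma\ge C_\gamma\eps\) is the threshold for
exact recovery from the graph alone \citep{ABH16}, since \(\gamma\sqrt p\) is
within a factor of two of \(\sqrt p-\sqrt q\). Our constants are large and we
have not optimized them. The results concern linear propagation with two
balanced classes. We do not revisit the multi-class partial-recovery theorem of
\citet{CLQH26}, whose proof involves no entrywise estimate for powers.

\section{Conclusion and Future Work}

Exact recovery by normalized corrected propagation follows from Bernstein's
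inequality, a comparison with the vertex-deleted graph, and two inductions. It
holds at logarithmic average degree and with no upper bound on the depth.
Natural next questions are the sharp constants at a given finite depth and the
extension to unbalanced or degree-heterogeneous models.

\begin{thebibliography}{99}\small

\bibitem[Abbe et~al.(2016)]{ABH16}
E.~Abbe, A.~S. Bandeira, and G.~Hall.
Exact recovery in the stochastic block model.
\emph{IEEE Transactions on Information Theory}, 62(1), 2016.

\bibitem[Abbe et~al.(2020)]{AFWZ20}
E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong.
Entrywise eigenvector analysis of random matrices with low expected rank.
\emph{Annals of Statistics}, 48(3), 2020. arXiv:1709.09565.

\bibitem[Baranwal et~al.(2021)]{BFJ21}
A.~Baranwal, K.~Fountoulakis, and A.~Jagannath.
Graph convolution for semi-supervised classification: Improved linear
separability and out-of-distribution generalization. In \emph{ICML}, 2021.

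\bibitem[Chen et~al.(2026)]{CLQH26}
Q.~Chen, W.~Li, M.~Qin, and J.~Hou.
A spectral theory of normalized corrected GNN propagation.
arXiv:2606.23572, 2026.

\bibitem[Deng et~al.(2021)]{DLS21}
S.~Deng, S.~Ling, and T.~Strohmer.
Strong consistency, graph Laplacians, and the stochastic block model.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2004.09780.

\bibitem[Deshpande et~al.(2018)]{DSMM18}
Y.~Deshpande, S.~Sen, A.~Montanari, and E.~Mossel.
Contextual stochastic block models. In \emph{NeurIPS}, 2018.

\bibitem[Eldridge et~al.(2018)]{EBW18}
J.~Eldridge, M.~Belkin, and Y.~Wang.
Unperturbed: Spectral analysis beyond Davis--Kahan.
In \emph{Algorithmic Learning Theory}, 2018. arXiv:1706.06516.

\bibitem[Erd\H{o}s et~al.(2013)]{EKYY13}
L.~Erd\H{o}s, A.~Knowles, H.-T. Yau, and J.~Yin.
Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law.
\emph{Annals of Probability}, 41(3B):2279--2375, 2013.

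\bibitem[Kipf and Welling(2017)]{KW17}
T.~N. Kipf and M.~Welling.
Semi-supervised classification with graph convolutional networks.
In \emph{ICLR}, 2017.

\bibitem[Lei and Rinaldo(2015)]{LR15}
J.~Lei and A.~Rinaldo.
Consistency of spectral clustering in stochastic block models.
\emph{Annals of Statistics}, 43(1), 2015.

\bibitem[Li et~al.(2018)]{LHW18}
Q.~Li, Z.~Han, and X.-M. Wu.
Deeper insights into graph convolutional networks for semi-supervised learning.
In \emph{AAAI}, 2018.

\bibitem[Mukherjee and Zhang(2022)]{MZ22}
C.~S. Mukherjee and J.~Zhang.
Detecting hidden communities by power iterations with connections to vanilla
spectral algorithms. arXiv:2211.03939, 2022.

\bibitem[Oono and Suzuki(2020)]{OS20}
K.~Oono and T.~Suzuki.
Graph neural networks exponentially lose expressive power for node
classification. In \emph{ICLR}, 2020.

\bibitem[Rota and Strang(1960)]{RS60}
G.-C. Rota and G.~Strang.
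A note on the joint spectral radius.
\emph{Indagationes Mathematicae}, 22, 1960.

\bibitem[Tropp(2012)]{Tropp12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Wang et~al.(2024)]{WBF24}
R.~Wang, A.~Baranwal, and K.~Fountoulakis.
Analysis of corrected graph convolutions.
In \emph{NeurIPS}, 2024. arXiv:2405.13987.

\bibitem[Zhong and Boumal(2018)]{ZB18}
Y.~Zhong and N.~Boumal.
Near-optimal bounds for phase synchronization.
\emph{SIAM Journal on Optimization}, 28(2), 2018. arXiv:1703.06605.

\end{thebibliography}

\appendix

\section{Mathematical Tools}\label{app:tools}

We use two elementary facts. The operator norm of a symmetric matrix is at most
its largest absolute row sum. A centered Gaussian variable with standard
deviation at most \(s\) exceeds \(t\) in absolute value with probability at most
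\(2e^{-t^2/(2s^2)}\). The only other input to Theorem~\ref{thm:main} is
Bernstein's inequality, whose scalar form is the case \(r=1\) below.

\begin{theorem}[Bernstein's inequality; \citealp{Tropp12}, Theorem 1.4]
\label{thm:bernstein}
Let \(Z_1,\dots,Z_N\) be independent symmetric \(r\times r\) random matrices with
\(\E Z_i=0\), \(\|Z_i\|\le1\), and \(\|\sum_i\E Z_i^2\|\le v\). For every
\(t>0\),
\[
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)
\le2r\exp\Big(-\frac{t^2/2}{v+t/3}\Big).
\]
\end{theorem}

The next result is used only for Theorem~\ref{thm:sharp}.

\begin{theorem}[\citealp{LR15}, Theorem 5.2]\label{thm:LR}
There is an absolute constant \(C\) such that, if a random graph on \([n]\) has
independent edges with probabilities at most \(p\), and \(np\ge\log n\), then
\(\|A-\E A\|\le C\sqrt{np}\) with probability at least \(1-1/n\).
\end{theorem}

\section{Additional Preliminaries and Lemmas}\label{app:lemmas}

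Let \(R\) be the residual in \eqref{eq:split}, and set
\[
\bar d:=\frac{n(p+q)}2\ge\frac{np}2,\qquad W:=\frac{A-\E A}{\bar d}.
\]
Since \(G\) has no loops,
\begin{equation}\label{eq:mean}
\E A=\frac{\bar d}{n}\big(\one\one^\top+\gamma yy^\top\big)-pI .
\end{equation}
In this appendix we assume \(\eps\le1/100\). Then \(n\ge10^4\log n\), so
\(\log n\ge1\), and
\[
1/n\le\eps^2,\qquad 1/\bar d\le2\eps^2,\qquad p/\bar d\le\eps .
\]

For \(u\in[n]\), let \(R^{(u)}\) be the \(n\times n\) matrix whose \(u\)-th row
and column vanish and whose other entries are
\[
R^{(u)}_{ij}:=\widehat A(G-u)_{ij}-\frac{\gamma y_iy_j}{n}.
\]
Define the leave-one-out iterates by
\[
z^{(u)}_0:=y-y_ue_u,\qquad z^{(u)}_{a+1}:=R^{(u)}z^{(u)}_a .
\]
Each \(z_a^{(u)}\) vanishes in coordinate \(u\). It is a function of \(G-u\), and
so it is independent of the edges at \(u\).

The first lemma contains all of the probability that concerns the graph.

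\begin{lemma}[Concentration]\label{lem:conc}
With probability at least \(1-1/n\), the following event \(\mathcal G\) holds:
\[
\|W\|\le8\eps,\qquad \|W\one\|_\infty\le8\eps,\qquad
\big|e_u^\top Wz_a^{(u)}\big|\le8\eps\|z_a^{(u)}\|_\infty
\quad(u\in[n],\ 0\le a<n).
\]
\end{lemma}

\begin{proof}
We use Theorem~\ref{thm:bernstein} with \(v=np\) and
\(t=4\eps np\le8\eps\bar d\). Since \(t^2/2=8np\log n\) and \(v+t/3\le2np\), its
bound is at most \(2rn^{-4}\). Applied with \(r=n\) to
\[
\bar d\,W=\sum_{i<j}(A_{ij}-\E A_{ij})(e_ie_j^\top+e_je_i^\top),
\]
it shows that \(\|W\|>8\eps\) has probability at most \(2n^{-3}\).

Next fix \(u\), let \(z\) be one of \(\one,z_0^{(u)},\dots,z_{n-1}^{(u)}\), and
condition on \(G-u\). Then \(z\) is fixed, and
\[
\bar d\,e_u^\top Wz=\sum_{j\ne u}(A_{uj}-\E A_{uj})z_j
\]
is a sum of independent centered terms. If \(z\ne0\), divide by \(\|z\|_\infty\)
and apply the case \(r=1\). Thus \(|e_u^\top Wz|>8\eps\|z\|_\infty\) has
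probability at most \(2n^{-4}\), which is also true if \(z=0\). The total failure
probability is at most \(2n^{-3}+2n(n+1)n^{-4}\le1/n\).
\end{proof}

The next lemma is the only step in the proof of Theorem~\ref{thm:main} that
deals with the degree normalization.

\begin{lemma}[Deleting a vertex]\label{lem:delete}
Let \(K=1000\). On \(\mathcal G\),
\[
\|R\|\le K\eps,\qquad
\big\|(R-R^{(u)})z_a^{(u)}\big\|\le K\eps\|z_a^{(u)}\|_\infty
\quad(u\in[n],\ 0\le a<n).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, \(d_i/\bar d-1=(W\one)_i-p/\bar d\). Hence every
\(d_i/\bar d\), and also \(d/\bar d\), is within \(9\eps\) of \(1\). The
nonnegative symmetric matrix
\[
H:=\frac{A}{\bar d}+\frac{\one\one^\top}{n}
\]
therefore has row sums at most \(3\), and so \(\|H\|\le3\). We have
\[
R_{ij}=f_{ij}\Big(\frac{d_i}{\bar d},\frac{d_j}{\bar d},\frac{d}{\bar d}\Big),
\qquad\text{where}\quad
f_{ij}(r,s,t):=\frac{A_{ij}}{\bar d\sqrt{rs}}-\frac{\sqrt{rs}}{nt}
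-\frac{\gamma y_iy_j}{n}.
\]
On the cube \([1/2,2]^3\), each partial derivative of \(f_{ij}\) is at most
\(8H_{ij}\) in absolute value. We apply the mean value theorem twice.

\medskip\noindent\textbf{Comparison with \(W\).}
By \eqref{eq:mean}, the numbers \(f_{ij}(1,1,1)\) are the entries of
\(W-(p/\bar d)I\), and \(|R_{ij}-f_{ij}(1,1,1)|\le8H_{ij}\cdot27\eps\). So the
absolute row sums of the symmetric matrix \(R-W\) are at most
\(648\eps+p/\bar d\le649\eps\). In particular \(\|R\|\le657\eps\). For
\(z=z_a^{(u)}\), since row \(u\) of \(R^{(u)}\) vanishes, we also get
\begin{equation}\label{eq:row-u}
\big|e_u^\top(R-R^{(u)})z\big|
\le|e_u^\top Wz|+|e_u^\top(R-W)z|\le657\eps\|z\|_\infty .
\end{equation}

\noindent\textbf{Comparison with \(R^{(u)}\).}
Let \(h:=He_u\), so that \(\|h\|\le\sqrt{d_u}/\bar d+1/\sqrt n\le3\eps\).
Deleting \(u\) lowers \(d_i\) by \(A_{iu}\) and the sum of the degrees by
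\(2d_u\). For \(i,j\ne u\), the entry \(R^{(u)}_{ij}\) is therefore obtained from
\(R_{ij}\) by lowering the three arguments of \(f_{ij}\) by
\[
\frac{A_{iu}}{\bar d},\qquad\frac{A_{ju}}{\bar d},\qquad
\frac{2d_u}{n\bar d}\le\frac4n .
\]
Each change is at most \(4\eps^2\), so the arguments stay in the cube, and the
changes add up to at most \(2(h_i+h_j)\). Thus
\(|R_{ij}-R^{(u)}_{ij}|\le16H_{ij}(h_i+h_j)\). Because \(z_u=0\), for every
\(i\ne u\) we obtain
\[
\big|e_i^\top(R-R^{(u)})z\big|
\le16\|z\|_\infty\sum_jH_{ij}(h_i+h_j)
\le16\|z\|_\infty\,(3h+Hh)_i .
\]
These coordinates together have Euclidean norm at most
\(96\|h\|\,\|z\|_\infty\le288\eps\|z\|_\infty\). Adding \eqref{eq:row-u} proves
the lemma.
\end{proof}

We can now prove the key estimate. Put \(\theta:=3K\eps\).

\begin{lemma}[Residual powers]\label{lem:powers}
On \(\mathcal G\), \(\|R^ay\|_\infty\le\theta^a\) for every integer \(a\ge0\).
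\end{lemma}

\begin{proof}
Let \(\delta_a:=\max_u\|R^ay-z_a^{(u)}\|\), so that \(\delta_0=1\). Since
\(z_a^{(u)}\) vanishes in coordinate \(u\), we have \(|(R^ay)_u|\le\delta_a\) for
each \(u\). Hence
\[
\|R^ay\|_\infty\le\delta_a,\qquad
\|z_a^{(u)}\|_\infty\le\|R^ay\|_\infty+\delta_a\le2\delta_a .
\]
For \(a<n\), apply Lemma~\ref{lem:delete} to the identity
\[
R^{a+1}y-z^{(u)}_{a+1}=R\big(R^ay-z_a^{(u)}\big)+(R-R^{(u)})z_a^{(u)} .
\]
This gives \(\delta_{a+1}\le K\eps\delta_a+2K\eps\delta_a=\theta\delta_a\), which
proves the claim for \(a\le n\). For \(a>n\) the operator norm is enough:
\(\|R^ay\|_\infty\le(K\eps)^a\sqrt n\le\theta^a\).
\end{proof}

It remains to pass from powers of \(R\) to powers of \(\widehat A\). We use a
norm adapted to \(R\), a classical device \citep[see][]{RS60}.

\begin{lemma}[Propagation]\label{lem:depth}
Suppose \(\gamma\ge6\theta\). On \(\mathcal G\) there are numbers
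\(c_k\ge(\gamma/2)^k\), determined by the graph, such that for all \(k\ge0\) and
\(u\in[n]\),
\[
\big\|c_k^{-1}\widehat A^ky-y\big\|_\infty\le\frac12,\qquad
c_k^{-1}\big\|\widehat A^ke_u\big\|
\le\frac5{\sqrt n}+\Big(\frac{2\theta}{\gamma}\Big)^k .
\]
\end{lemma}

\begin{proof}
\textbf{Signal.}
Define \(\|x\|_*:=\sup_{a\ge0}\theta^{-a}\|R^ax\|_\infty\). This is finite
because \(\|R\|\le\theta\), and it is a norm. By its definition and
Lemma~\ref{lem:powers},
\[
\|x\|_\infty\le\|x\|_*,\qquad\|Rx\|_*\le\theta\|x\|_*,\qquad\|y\|_*=1 .
\]
We show by induction that \(\widehat A^ky=c_kv_k\) with \(\|v_k-y\|_*\le1/2\),
starting from \(c_0=1\) and \(v_0=y\). Given \(v_k\), we have
\(y_i(v_k)_i\ge1/2\) for every \(i\), so
\(\alpha_k:=\gamma\,y^\top v_k/n\ge\gamma/2\). By \eqref{eq:split},
\(\widehat Av_k=\alpha_ky+Rv_k\). We may therefore take
\(c_{k+1}:=\alpha_kc_k\) and \(v_{k+1}:=y+Rv_k/\alpha_k\), and then
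\[
\|v_{k+1}-y\|_*\le\frac{2\theta}{\gamma}\|v_k\|_*
\le\frac{3\theta}{\gamma}\le\frac12 .
\]
This proves the first bound, with \(c_{k+1}\ge\gamma c_k/2\).

\medskip\noindent\textbf{Row norms.}
Let \(b_k:=c_k^{-1}\|\widehat A^ke_u\|\), so that \(b_0=1\). As \(\widehat A\) is
symmetric, \(|y^\top\widehat A^ke_u|=c_k|(v_k)_u|\le3c_k/2\). Hence
\eqref{eq:split} gives
\[
\|\widehat A^{k+1}e_u\|\le\frac{3\gamma c_k}{2\sqrt n}+\theta c_kb_k,
\qquad\text{and so}\qquad
b_{k+1}\le\frac3{\sqrt n}+\frac{2\theta}{\gamma}\,b_k .
\]
Since \(2\theta/\gamma\le1/3\), the second bound follows by induction.
\end{proof}

\section{Proofs of Main Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}

\begin{proof}
Take \(C_\gamma=18K\), \(C_*=6K\) and \(C_{\rm snr}=96\). Then
\(\gamma\ge6\theta\) and \(C_*\eps=2\theta\). Also \(\eps\le1/100\), because
\(\gamma<1\). Condition on a graph in \(\mathcal G\), and let \(c_k>0\) be as in
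Lemma~\ref{lem:depth}.

Since \(\nu=-\mu\), we have \(\mu^\top w=1\) and \(\nu^\top w=-1\). Thus
\[
Xw=y+g,\qquad g\sim\mathcal N(0,\tau^2I_n),\qquad
\tau:=\frac{2\sigma}{\|\mu-\nu\|},
\]
with \(g\) independent of the graph. Put
\(M:=\max\{n^{-1/2},(2\theta/\gamma)^k\}\). By Lemma~\ref{lem:depth} and
\eqref{eq:snr}, coordinate \(u\) of \(c_k^{-1}\widehat A^kg\) is a centered
Gaussian variable with standard deviation
\[
\tau c_k^{-1}\|\widehat A^ke_u\|\le6\tau M\le\frac1{8\sqrt{\log n}} .
\]
It exceeds \(1/4\) in absolute value with probability at most \(2n^{-2}\). So,
with conditional probability at least \(1-2/n\),
\[
\big\|c_k^{-1}\widehat A^kXw-y\big\|_\infty
\le\big\|c_k^{-1}\widehat A^ky-y\big\|_\infty
+\big\|c_k^{-1}\widehat A^kg\big\|_\infty\le\frac34 .
\]
In that case every coordinate of \(\widehat A^kXw\) has the sign of the
corresponding label. By Lemma~\ref{lem:conc}, the total failure probability is
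at most \(3/n\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Only the bound on the row norms has to be improved. Work on the intersection of
\(\mathcal G\) with the event of Theorem~\ref{thm:LR}. By \eqref{eq:mean},
\(\E A+pI\) has rank two. Since all degrees are at least \(\bar d/2\), the matrix
\(D^{-1/2}AD^{-1/2}\) is within
\[
\frac{2(\|A-\E A\|+p)}{\bar d}\le\beta:=\frac{C'}{\sqrt{np}}
\]
of a rank-two matrix in operator norm, where \(C'\) is an absolute constant. Its
third singular value is therefore at most \(\beta\). Its largest singular value
is \(1\), with eigenvector \(D^{1/2}\one\), and the correction in
\eqref{eq:operator} replaces this value by \(0\). So the second singular value of
\(\widehat A\) is at most \(\beta\). Let \(\lambda:=\|\widehat A\|\), and let
\(\psi\) be a unit eigenvector of \(\widehat A\) with eigenvalue \(\pm\lambda\).
For all \(j\ge1\),
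\begin{equation}\label{eq:spectral}
\lambda^j|\psi_u|\le\|\widehat A^je_u\|\le\lambda^j|\psi_u|+\beta^j .
\end{equation}

By \eqref{eq:split},
\(\gamma-\theta\le\lambda\le\gamma(\psi^\top y)^2/n+\theta\), so
\((\psi^\top y)^2\ge2n/3\). Hence \(\|\widehat A^jy\|/\sqrt n\) lies between
\(\sqrt{2/3}\,\lambda^j\) and \(\lambda^j\). By Lemma~\ref{lem:depth} it also
lies between \(c_j/2\) and \(3c_j/2\). Thus \(c_j/2\le\lambda^j\le2c_j\).
The lower bound in \eqref{eq:spectral} and Lemma~\ref{lem:depth} now give
\(|\psi_u|\le2(5/\sqrt n+3^{-j})\) for every \(j\), and so
\(|\psi_u|\le10/\sqrt n\). The upper bound in \eqref{eq:spectral}, together with
\(c_k\ge(\gamma/2)^k\), yields
\[
c_k^{-1}\|\widehat A^ke_u\|\le\frac{20}{\sqrt n}+\Big(\frac{2\beta}{\gamma}\Big)^k
\le21\max\Big\{\frac1{\sqrt n},\Big(\frac{2\beta}{\gamma}\Big)^k\Big\}.
\]
With \(C_*'=2C'\) and \(C'_{\rm snr}=336\), the standard deviations in
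Appendix~\ref{sec:main-proof} are again at most \(1/(8\sqrt{\log n})\), and the
rest of that proof is unchanged. Theorem~\ref{thm:LR} adds \(1/n\) to the failure
probability.
\end{proof}

\end{document}
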